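# Far-Sighted Bidding against Best Responders in Budgeted α-Fair Kelly Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous best responses are a fast way to reach equilibrium in the Kelly mechanism, provided that every agent follows them. We ask how much one agent can gain by planning her bids while all the others respond myopically. The answer changes abruptly at proportional fairness. For $\alpha\ge1$ and any number of agents, no plan beats the best constant bid by more than a bounded total amount, unless minimum bids and budgets can both bind. We also determine the exact worst-case gain over the Nash payoff for every $\alpha\ge1$. It is 15.3% of the agent's equilibrium payment at $\alpha=1$, and it is smallest, 11.0%, at $\alpha=2$. For every $\alpha<1$, an agent with one rival can take almost the whole resource at almost no cost when the minimum bids and the reservation are small.

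**Keywords:** Kelly mechanism, α-fair allocation, best-response dynamics, strategic manipulation, Stackelberg value, majorization.

## 1 Introduction

The Kelly mechanism [1] divides a resource in proportion to bids, and its Nash equilibrium (NE) has good welfare guarantees [2]. Mboulou-Moutoubi, Ben Mazziane, De Pellegrini and Altman [3] proposed reaching the NE by the Synchronous Best Response Dynamic (SBRD), in which each agent responds to the previous round's aggregate bid. They proved linear convergence for α-fair utilities with $\alpha\in\{1,2\}$, and for two agents with $\alpha=0$, under conditions on the minimum bid. In later simulations with logarithmic utilities, best responders also earned more than no-regret learners [4].

A best responder, however, is predictable and always one round late. An agent who knows this can bid low, wait for her rivals to lower their bids, and then buy a large share cheaply. Whether this pays depends on how she values an uneven sequence of shares and on how strongly her rivals react. The parameter $\alpha$ controls both. We therefore ask: *which fairness levels protect the SBRD from such an agent, and which protects it best?*

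The usual benchmark is the Stackelberg value, the payoff of an agent who commits first. In finite two-player games it can be secured against any uncoupled rule that always learns an equilibrium [5]. Upper bounds are harder. Deng, Schneider and Sivan [6] showed that a learner with no swap regret concedes at most the Stackelberg value per round, plus $o(T)$ over $T$ rounds. Conversely, a learner with linear swap regret can be exploited in some game [7]. Fikioris, Sivan and Tardos [8] study this comparison for bidders with budgets. Best responders have no regret guarantee, so the bound of [6] does not apply to them.

The closest work is Schipper's [9], on the optimal control of a single myopic opponent. He proves monotonicity properties under strategic complements or substitutes, and finds an optimal cycle in a Cournot duopoly. With several opponents, each bid keeps propagating through their responses to one another. As we show, monotonicity is then not enough to make a constant bid optimal.

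**Contributions.** For $\alpha\ge1$, we show that any number of heterogeneous best responders concede only the Stackelberg value per round, plus $O(1)$ in total, if either their minimum bids or their budgets are slack. This can fail when both constraints bind. Under arbitrary constraints, we find the exact worst-case gain from abandoning the SBRD. For $\alpha<1$ both guarantees fail, and we determine the rate at which a far-sighted agent captures the resource from one rival, or from any number of rivals when $\alpha=0$. We know of no earlier bounds on the manipulability of the SBRD.

## 2 Problem formulation

We use the game $\mathcal G_\alpha$ of [3], with bids rescaled so that the price is one.

**Bidding and Allocation.** There are $n\ge2$ agents and a reservation $\delta\ge0$. In each round agent $i$ bids $z_i\in\mathcal R_i=[\epsilon_i,c_i]$, where $0<\epsilon_i\le c_i<\infty$. She faces the aggregate $s_{-i}=\delta+\sum_{j\ne i}z_j$ and receives the share $z_i/(z_i+s_{-i})$. We write $I_i$ for the interval of feasible values of $s_{-i}$.

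**Utility Function.** Agent $i$ has weight $a_i>0$ and payoff

$$\varphi_i(z,s)=a_iV\Big(\frac z{z+s}\Big)-z,$$

where $V(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ge0$, $\alpha\neq1$, and $V(x)=\log x$ for $\alpha=1$. Her best response $\mathrm{BR}_i(s)$ is the projection onto $\mathcal R_i$ of the unconstrained response $\widetilde{\mathrm{BR}}_i(s)$. For $\alpha=0$ the latter is $\sqrt{a_is}-s$. For $\alpha>0$ it is the unique positive root $y$ of

$$y^\alpha(y+s)^{2-\alpha}=a_is.\tag{1}$$

We also use share functions, as in [10]. For a total $S=\delta+\sum_i z_i$, define $\chi_i(S)$ by

$$a_i\chi^{-\alpha}(1-\chi)=S.\tag{2}$$

Agent $i$'s marginal payoff has the sign of $\chi_i(S)-z_i/S$. She is therefore best responding exactly when her share is the median of $\epsilon_i/S$, $\chi_i(S)$ and $c_i/S$. This median is continuous and strictly decreasing in $S$, from $\infty$ to $0$. Since the shares and $\delta/S$ add up to one, there is a unique NE $\mathbf z^*$, and it depends continuously on $\delta$. Let $v^N$ be agent 1's payoff at $\mathbf z^*$.

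**Planner and Followers.** Agent 1, the *planner*, chooses any sequence of bids in $\mathcal R_1$. The other agents, the *followers*, start from arbitrary feasible bids and run the SBRD:

$$z_j(t+1)=\mathrm{BR}_j\big(s_{-j}(t)\big),\qquad j\ge2.\tag{3}$$

We abbreviate $z(t)=z_1(t)$ and $s(t)=s_{-1}(t)$. Let

$$U_T=\max_{z(1),\dots,z(T)}\ \sum_{t=1}^T\varphi_1\big(z(t),s(t)\big),\qquad v=\limsup_{T\to\infty}\frac{U_T}T .$$

The followers are deterministic, so feedback and randomization cannot improve on $U_T$. All our statements hold for every choice of initial bids.

**Definition 1 (Stackelberg Value).** For $z\in\mathcal R_1$, let $\sigma(z)$ be $\delta$ plus the sum of the followers' bids at the NE of their own game with reservation $\delta+z$. Set $W(z)=\varphi_1(z,\sigma(z))$ and $v^S=\max_{\mathcal R_1}W$.

**Definition 2 (Slack Constraints).** The *minimum bids are slack* if $\widetilde{\mathrm{BR}}_j\ge\epsilon_j$ on $I_j$ for every follower $j$. The *budgets are slack* if $\widetilde{\mathrm{BR}}_j\le c_j$ on $I_j$ for every follower $j$.

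The first condition allows budgets to bind, and the second allows minimum bids to bind.

## 3 Main Results

Equation (1) has no closed-form solution in general, but we only need its shape. For $\alpha\ge1$, put $m=\max\{2,\alpha\}$ and $q=1-1/m$.

**Lemma 1 (Best Response Operator).** *For $\alpha\ge1$, the function $\widetilde{\mathrm{BR}}_i$ is smooth and concave, and its elasticity lies in $(0,q]$. Hence $\mathrm{BR}_i(s)$ is nondecreasing and $\mathrm{BR}_i(s)/s^q$ is nonincreasing.*

Our first theorem says that varying one's bid is then useless, with one exception.

**Theorem 1 (Optimality of Constant Bids).** *Let $\alpha\ge1$, and assume one of the following:*

1. *the minimum bids are slack;*
2. *the budgets are slack;*
3. *$n=2$.*

*Then there is a constant $C$, depending only on the game, such that*

$$|U_T-Tv^S|\le C\qquad\text{for all }T.$$

*The assumption cannot be dropped: for every $\alpha\ge1$ there is a game with $n=3$ and $v>v^S$.*

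A constant bid can itself earn more than $v^N$. The second theorem gives the exact worst-case gain, under arbitrary constraints. Define

$$\kappa(\alpha)=\begin{cases}\dfrac{1-\log2}2,&\alpha=1,\\[2mm] \dfrac{\alpha-(\alpha+1)\,4^{-1/(\alpha+1)}}{\alpha-1},&1<\alpha\le2,\\[2mm] 2-\Big(1+\dfrac1\alpha\Big)\alpha^{1/(\alpha+1)},&\alpha\ge2.\end{cases}$$

**Theorem 2 (Exact Gain over the NE).** *For every game $\mathcal G_\alpha$ with $\alpha\ge1$ there is a constant $C$ such that*

$$U_T\le T\big(v^N+\kappa(\alpha)\,z_1^*\big)+C\qquad\text{for all }T.$$

*For each $n\ge2$, the supremum of $(v-v^N)/z_1^*$ over $n$-agent games equals $\kappa(\alpha)$. The function $\kappa$ is strictly decreasing on $[1,2]$, is strictly increasing on $[2,\infty)$, and tends to $1$.*

Below proportional fairness, a round without the resource costs the planner only a bounded amount. She can give up a round and then stay ahead of her rivals for a long time, as in Algorithm 1.

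> **Algorithm 1** Capture plan for $\alpha<1$
>
> 1. **Input:** minimum bid $\epsilon_1=\eta$, and $M=n+\sum_{j\ge2}\sqrt{na_j}$.
> 2. Set $\omega_k=\eta^{3^{-k}}$. Let $K$ be the last index with $\omega_K\le\min\{c_1,M^{-2}\}$.
> 3. If $n>2$, bid $\max_{j\ge2}a_j$ for one round.
> 4. Bid $\omega_0,\omega_1,\dots,\omega_K$ in consecutive rounds, then return to step 3.

Note that $a_1V(1)$ is the payoff from receiving the entire resource for free.

**Theorem 3 (Capture of the Resource).** *Fix $\alpha\in[0,1)$, the weights and the budgets. Assume either that $n=2$, or that $\alpha=0$ and $c_1\ge\max_{j\ge2}a_j$. Let $\epsilon_1=\eta$ and $\delta,\epsilon_2,\dots,\epsilon_n\le\eta$. As $\eta\to0$,*

$$a_1V(1)-v=\Theta\Big(\frac1{\log\log(1/\eta)}\Big),$$

*while $a_1V(1)-v^S$ stays above a positive constant. Moreover, for every $\alpha\in[0,1)$ and $n\ge2$, the ratio $(v-v^N)/z_1^*$ is unbounded over $n$-agent games.*

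The proofs are in the Appendix. The main step compares a plan with its slow version, in which each bid is held until the followers settle. If responses are concave, the aggregates that the planner actually meets dominate those of the slow version in the sense of majorization. The slow version also matches her lowest bids with the lowest aggregates, which is what she prefers when $\alpha\ge1$. Budgets preserve concavity, but minimum bids destroy it. To handle them we replace the responses by concave minorants that are exact at the Stackelberg point (Theorem 1) or at the NE (Theorem 2).

**Remarks.** (a) By Theorems 2 and 3, minimum potential delay fairness ($\alpha=2$) is the unique least manipulable member of the α-fair family, measured by worst-case gain per unit of equilibrium payment.

(b) For $\alpha\ge1$, the followers' equilibrium bids are nondecreasing in $z$ (Lemma 3). Thus $W(z)<v^N$ for $z>z_1^*$, and every Stackelberg bid is at most $z_1^*$. Each follower then best responds to an aggregate no larger than at the NE, and is weakly better off. The loss falls on the resource owner.

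(c) In the three-agent example of Theorem 1, the responses are monotone and contracting. Fast convergence alone therefore does not prevent exploitation.

## 4 Numerical examples

The following values come from closed-form expressions. We take two agents with $a_i=100$, $\epsilon_i=10^{-3}$ and $c_i=4000$, the homogeneous parameters of [3].

**Proportional Fairness ($\alpha=1$).** With $\delta=0$, the Nash bids are $50$ and $v^N\approx-119.31$. The Stackelberg share solves $x^3-x^2-2x+1=0$, so $x\approx0.445$ and the bid is about $35.7$. By Theorem 1, $v=v^S\approx-116.65$. The gain is 5.3% of the Nash payment.

**Minimum Potential Delay Fairness ($\alpha=2$).** With $\delta=0$, the Nash bids are $100$ and $v^N=-300$. Here $W(z)=-100-1000/\sqrt z-z$ is maximized at $z\approx63.0$, so $v\approx-288.99$. This game attains $\kappa(2)$ exactly.

**Efficiency Maximization ($\alpha=0$).** Take $\delta=0.1$, as in [3]. A constant bid gives $W(z)\le10\sqrt z-z\le25$. Suppose instead that the planner alternates between $10^{-3}$ and $15$. Her high bid meets a rival bid of about $3.08$ and earns $67.5$, and her low bid earns a positive amount. Hence $v>33.7$. Oscillation thus gains more than a third over the best constant bid, far from the limit in Theorem 3.

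**General case.** The worst-case gains per unit of Nash payment are as follows.

| $\alpha$ | $<1$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| $\sup\,(v-v^N)/z_1^*$ | $\infty$ | 0.153 | 0.128 | 0.110 | 0.245 | 0.431 | 0.644 |

## 5 Conclusion

Proportional fairness is the threshold at which the SBRD starts to resist a far-sighted bidder. For $\alpha\ge1$ her gain is at most the fraction $\kappa(\alpha)$ of her equilibrium payment, and oscillation can help her only if both kinds of bid constraint can bind. For $\alpha<1$ no such fraction exists.

Two questions remain open. For $0<\alpha<1$ we have not determined $v$ against several followers. For $\alpha\ge1$ with both constraints binding, we only locate $v$ between $v^S$ and $v^N+\kappa(\alpha)z_1^*$, and we do not know the form of an optimal plan.

## 6 Appendix: Proofs

Lemmas 2 and 3 adapt standard arguments from power control [11, 12]. Lemma 4 uses classical facts on majorization [13]. The idea of comparing a fluctuating input with its infinitely slow version appears in queueing theory [14].

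We assume $\alpha\ge1$ until Section 6.5. The indices $j$ and $l$ range over followers.

### 6.1 Proof of Lemma 1

Put $r=\widetilde{\mathrm{BR}}_i(s)/s$. Equation (1) reads $r^\alpha(1+r)^{2-\alpha}=a_i/s$, so

$$\frac{d\log r}{d\log s}=-\frac{1+r}{\alpha+2r}<0.$$

The elasticity of $\widetilde{\mathrm{BR}}_i$ is therefore

$$1-\frac{1+r}{\alpha+2r}=\frac{\alpha-1+r}{\alpha+2r}.$$

It is positive, and it is at most $q$ because $\alpha+2r\le m(1+r)$. The slope of $\widetilde{\mathrm{BR}}_i$ is $(\alpha-1+r)\cdot\frac r{\alpha+2r}$, which increases with $r$ and hence decreases with $s$. Projection onto $\mathcal R_i$ preserves the two stated monotonicity properties. ∎

### 6.2 Comparison with constant bids

A *cycle* is a periodic trajectory of feasible bids satisfying (3).

**Lemma 2 (Reduction to Cycles).** *There is a constant $C$ such that any two trajectories with the same planner bids give her total payoffs within $C$ of each other, over any horizon. Every plan of length $T$ is the planner's part of a cycle of period $T$.*

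*Proof.* Give follower profiles the metric $d(\mathbf y,\mathbf y')=\max_j|\log(y_j/y'_j)|$. For a fixed planner bid, corresponding aggregates differ by a factor of at most $e^{d}$. By Lemma 1, one step of (3) is then a contraction with factor $q$. The composition of $T$ steps has a fixed point, which gives the cycle.

Let $D=\max_j\log(c_j/\epsilon_j)$, and let $L$ be the maximum of $|s\,\partial_s\varphi_1|$ on $\mathcal R_1\times I_1$. The two payoffs in round $t$ differ by at most $LDq^{t-1}$, so $C=mLD$ works. ∎

A *minorant* is a family $f=(f_j)$ of continuous, positive, nondecreasing functions on $(0,\infty)$ such that $f_j(s)/s$ is nonincreasing and $f_j\le\mathrm{BR}_j$ on $I_j$. The family $(\mathrm{BR}_j)$ is a minorant. So is any family of positive, nondecreasing, concave functions with $f_j\le\mathrm{BR}_j$ on $I_j$. We call the latter a *concave minorant*.

**Lemma 3 (Stationary Response).** *Let $f$ be a minorant and $z\in\mathcal R_1$. The iteration*

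$$Y_j^0(z)=0,\qquad Y_j^{N+1}(z)=f_j\Big(\delta+z+\sum_{l\ne j}Y_l^N(z)\Big)$$

*converges to its unique fixed point $\mathbf y^f(z)$. All the functions $Y^N_j$ and $y_j^f$ are nondecreasing in $z$. With $\sigma_f=\delta+\sum_jy_j^f$, the ratio $\sigma_f(z)/z$ is nonincreasing.*

*Proof.* By induction, $Y_j^N(z)$ is nondecreasing in $N$ and in $z$, is at most $c_j$, and satisfies $Y_j^N(\gamma z)\le\gamma Y_j^N(z)$ for $\gamma\ge1$. This gives everything except uniqueness.

Suppose $\mathbf y,\mathbf y'$ are fixed points with $\gamma=\max_jy_j'/y_j>1$. Since $\delta+z>0$, there is $\gamma'\in[1,\gamma)$ such that every aggregate under $\mathbf y'$ is at most $\gamma'$ times the corresponding aggregate under $\mathbf y$. Then $y_j'\le\gamma'y_j$ for all $j$, a contradiction. ∎

Put $W_f(z)=\varphi_1(z,\sigma_f(z))$. For $f=(\mathrm{BR}_j)$ we recover $\sigma$ and $W$.

**Lemma 4 (Rearrangement).** *Let $f$ be a concave minorant, or let $n=2$ and $f_2=\mathrm{BR}_2$. Every cycle of period $T$ satisfies*

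$$\sum_{t=1}^T\varphi_1\big(z(t),s(t)\big)\le\sum_{t=1}^TW_f\big(z(t)\big).$$

*Consequently $U_T\le T\max_{\mathcal R_1}W_f+C$.*

*Proof.* We use summation by parts in the following form:

$$\pi_1\ge\dots\ge\pi_k\ge0\ \text{ and }\ d_1+\dots+d_i\ge0\ \text{ for all }i\le k\quad\Longrightarrow\quad\sum_{i\le k}\pi_id_i\ge0.\tag{4}$$

For $u\in\mathbb R^T$, let $M_k(u)$ be the sum of its $k$ smallest entries. Write $u\succeq w$ if $M_k(u)\ge M_k(w)$ for all $k$. This relation has three properties.

- (a) It is transitive, it is implied by entrywise inequality, and it is unaffected by permuting either vector.
- (b) It is preserved when a nondecreasing concave function $g$ is applied entrywise. Indeed, after sorting both vectors increasingly, $g(u_i)-g(w_i)\ge g'_+(u_i)(u_i-w_i)$, and (4) applies.
- (c) If $u\succeq w$ and $u'\succeq w'$, and both $w_t$ and $w'_t$ are nondecreasing functions of $z(t)$, then $u+u'\succeq w+w'$. Indeed, $M_k$ is superadditive, and it is additive on such $w,w'$.

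*Step 1: the aggregates.* We show that

$$\big(s(t)\big)_t\succeq\big(\sigma_f(z(t))\big)_t.\tag{5}$$

If $n=2$ and $f_2=\mathrm{BR}_2$, the left side is a cyclic shift of the right side.

For a concave minorant, we prove by induction on $N$ that $(z_j(t))_t\succeq(Y_j^N(z(t)))_t$ for every follower $j$. This is clear for $N=0$. If it holds for $N$, then (c) gives

$$\big(s_{-j}(t)\big)_t\succeq\Big(\delta+z(t)+\sum_{l\ne j}Y_l^N(z(t))\Big)_t.$$

Apply $f_j$ to both sides, using (b). We have $z_j(t+1)\ge f_j(s_{-j}(t))$, and on a cycle the shift $t\mapsto t+1$ is a permutation. So (a) gives the claim for $N+1$. Letting $N\to\infty$ and adding over $j$ by (c) proves (5).

*Step 2: the payoffs.* List the rounds so that $z(t_1)\le\dots\le z(t_T)$, and set

$$u_i=\log\frac{\sigma_f(z(t_i))}{z(t_i)},\qquad d_i=\log s(t_i)-\log\sigma_f(z(t_i)).$$

By Lemma 3, $u_i$ is nonincreasing in $i$ and $\sigma_f(z(t_i))$ is nondecreasing in $i$. By (5) and (b),

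$$\sum_{i\le k}d_i\ \ge\ M_k(\log s)-M_k\big(\log\sigma_f(z)\big)\ \ge\ 0\qquad\text{for all }k.$$

Let $H(u)=-V\big(1/(1+e^u)\big)$. Its derivative is

$$H'(u)=\frac{e^u}{1+e^u}\,(1+e^u)^{\alpha-1},$$

which is positive and increasing because $\alpha\ge1$. Convexity of $H$ and (4) now give

$$\sum_t\big[W_f(z(t))-\varphi_1(z(t),s(t))\big]=a_1\sum_i\big[H(u_i+d_i)-H(u_i)\big]\ge a_1\sum_iH'(u_i)\,d_i\ge0.$$

The bound on $U_T$ follows from Lemma 2. ∎

### 6.3 Proof of Theorem 1

Let $\hat z$ maximize $W$. Bidding $\hat z$ forever, with the followers at their equilibrium, is a cycle. Lemma 2 thus gives $U_T\ge Tv^S-C$. For the upper bound, it suffices to find $f$ as in Lemma 4 with $\max W_f=v^S$.

**Cases 1 and 3.** If the minimum bids are slack, take $f_j=\min\{\widetilde{\mathrm{BR}}_j,c_j\}$. This function is concave and equals $\mathrm{BR}_j$ on $I_j$, so $W_f=W$. If $n=2$, take $f_2=\mathrm{BR}_2$.

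**Case 2.** We build a family of concave minorants and then select one.

*Step 1: the family.* Let $P_j(S)=S\chi_j(S)$, so that $P_j(S)=\widetilde{\mathrm{BR}}_j(S-P_j(S))$. The map $S\mapsto S-P_j(S)$ is the inverse of $s\mapsto s+\widetilde{\mathrm{BR}}_j(s)$, a concave increasing bijection of $(0,\infty)$. Hence $S-P_j(S)$ is convex and strictly increasing, and $P_j$ is concave and strictly increasing. The left side of (2) is convex and decreasing in $\chi\in(0,1)$, so $\chi_j$ is convex and decreases to $0$.

For $\theta\in[0,1]^{n-1}$, set

$$P_j^\theta(S)=(1-\theta_j)\epsilon_j+\theta_jP_j(S),\qquad f_j^\theta\big(S-P_j^\theta(S)\big)=P_j^\theta(S).$$

The map $S\mapsto S-P_j^\theta(S)$ is convex and strictly increasing, and its range contains $(0,\infty)$. Its inverse is concave and increasing. Thus $f_j^\theta$ is well defined, positive, nondecreasing and concave on $(0,\infty)$.

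Suppose $y=f_j^\theta(s)>\epsilon_j$, and put $S=s+y$. Since $y$ is a convex combination of $\epsilon_j$ and $P_j(S)$,

$$y\le P_j(S)=\widetilde{\mathrm{BR}}_j(S-P_j(S))\le\widetilde{\mathrm{BR}}_j(s).$$

So $f_j^\theta\le\max\{\epsilon_j,\widetilde{\mathrm{BR}}_j\}$. When the budgets are slack, $f^\theta$ is therefore a concave minorant.

*Step 2: a first-order condition suffices.* Define

$$Z_\theta(S)=S-\delta-\sum_jP_j^\theta(S),\qquad X_\theta(S)=\frac{Z_\theta(S)}S=1-\frac\delta S-\sum_j\Big[\frac{(1-\theta_j)\epsilon_j}S+\theta_j\chi_j(S)\Big].$$

The function $Z_\theta$ is convex, with $Z_\theta(0^+)\le0$. The function $X_\theta$ is concave and increases to $1$. On the interval where $Z_\theta>0$ we have $Z_\theta'=X_\theta+SX_\theta'>0$, so $Z_\theta$ is an increasing diffeomorphism from this interval onto $(0,\infty)$. Define $W_\theta$ by

$$W_\theta\big(Z_\theta(S)\big)=a_1V\big(X_\theta(S)\big)-Z_\theta(S).$$

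The right side is concave in $S$. Hence, for any $z_0\in\mathcal R_1$,

$$W_\theta'(z_0)(z-z_0)\le0\ \text{ for all }z\in\mathcal R_1\quad\Longrightarrow\quad W_\theta(z_0)=\max_{\mathcal R_1}W_\theta.\tag{6}$$

This implication does not use slackness. For $z=Z_\theta(S)$, the bids $P_j^\theta(S)$ form a fixed point of the iteration in Lemma 3 for $f^\theta$. With slack budgets, it follows that $W_\theta=W_{f^\theta}$ on $\mathcal R_1$.

*Step 3: the choice of $\theta$.* The total $S(z)=z+\sigma(z)$ is continuous and strictly increasing. With slack budgets, follower $j$'s equilibrium bid is $\max\{\epsilon_j,P_j(S(z))\}$. Put $\hat S=S(\hat z)$. For $\tau\in[0,1]$, let

$$\theta_j(\tau)=\begin{cases}1,&P_j(\hat S)>\epsilon_j,\\ \tau,&P_j(\hat S)=\epsilon_j,\\ 0,&P_j(\hat S)<\epsilon_j.\end{cases}$$

For every $\tau$ we have $Z_{\theta(\tau)}(\hat S)=\hat z$ and $W_{\theta(\tau)}(\hat z)=v^S$. The derivative $W'_{\theta(\tau)}(\hat z)$ is continuous in $\tau$.

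Within $\mathcal R_1$, the function $W$ coincides with $W_{\theta(1)}$ just to the right of $\hat z$, and with $W_{\theta(0)}$ just to the left. Since $\hat z$ maximizes $W$,

$$W'_{\theta(1)}(\hat z)\le0\ \text{ if }\hat z<c_1,\qquad W'_{\theta(0)}(\hat z)\ge0\ \text{ if }\hat z>\epsilon_1.$$

If $\hat z$ is interior, choose $\tau$ with $W'_{\theta(\tau)}(\hat z)=0$. If $\hat z=\epsilon_1$, choose $\tau=1$. If $\hat z=c_1>\epsilon_1$, choose $\tau=0$. In each case (6) gives $\max W_{\theta(\tau)}=v^S$, as required.

**A game with $v>v^S$.** Take $n=3$, $\delta=0$, and

$$\mathcal R_1=[\tfrac12,2],\qquad\mathcal R_2=[\tfrac12,1],\qquad\mathcal R_3=[1,2],\qquad a_2=a_3=\tfrac12\,3^{2-\alpha}.$$

The followers have the same unconstrained response $g$, and $g(2)=1$. By Lemma 1, $b:=g'(2)\in(0,\frac12)$, and $g(1+z)\in[\frac34,\frac32]$ for $z\in\mathcal R_1$. Put $a_1=3^{2-\alpha}/(2-b)$.

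The followers' equilibrium is $(g(1+z),1)$ for $z\le1$, and $(1,g(1+z))$ for $z\ge1$. So $\sigma(z)=1+g(1+z)$ throughout, and $W=W_\theta$ with $\theta=(1,0)$. At $(z,s)=(1,2)$,

$$\partial_z\varphi_1=\frac b{2-b},\qquad\partial_s\varphi_1=-\frac1{2-b}.$$

Thus $W'(1)=0$, and (6) gives $v^S=\varphi_1(1,2)$.

For small $h>0$, put $\bar h=1-g(2-h)=bh+O(h^2)$. Consider the two profiles

$$(1-h,\ 1,\ 1)\qquad\text{and}\qquad(1+\bar h,\ 1-\bar h,\ 1).$$

In the first, both followers face $2-h$. Agent 2 replies with $1-\bar h$, while agent 3 is held at her minimum bid. In the second, agent 2 faces $2+\bar h$ and is held at her budget, while agent 3 faces exactly $2$. The two profiles therefore form a cycle. Its payoff over one period is

$$2v^S+\frac{b(\bar h-h)+\bar h}{2-b}+O(h^2)=2v^S+\frac{b^2h}{2-b}+O(h^2).$$

This exceeds $2v^S$ for small $h$, so $v>v^S$ by Lemma 2. ∎

### 6.4 Proof of Theorem 2

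For $w\ge1$, define

$$G_\alpha(w)=1-w^{-m}-\int_1^wu^{\alpha-m}\,du.$$

Its derivative has the sign of $m-w^{\alpha+1}$. The maximum is thus attained at $w=m^{1/(\alpha+1)}>1$, and substitution gives $\max G_\alpha=\kappa(\alpha)>0$. For fixed $w>1$, $G_\alpha(w)$ is strictly decreasing in $\alpha$ on $[1,2]$ and strictly increasing on $[2,\infty)$. The same follows for $\kappa$. Its limit is read from the formula.

**Upper bound.** By Lemma 1, the functions

$$f_j(s)=z_j^*\min\big\{1,(s/s_{-j}^*)^q\big\}$$

form a concave minorant. By Lemma 4, it suffices to prove $W_f\le v^N+\kappa(\alpha)z_1^*$.

Fix $z\in\mathcal R_1$. Put $p=\min\{1,z/z_1^*\}$ and $\gamma=\min_jy_j^f(z)/z_j^*\in(0,1]$. Each follower $j$ faces at least $\min\{p,\gamma\}\,s_{-j}^*$, so $\gamma\ge\min\{p,\gamma\}^q$. If $\gamma<p$, this would give $\gamma\ge\gamma^q$ with $\gamma<1$, which is impossible. Hence $\gamma\ge p^q$, and

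$$\sigma_f(z)\ge p^qs_{-1}^*.\tag{7}$$

If $z\ge z_1^*$, then $W_f(z)\le\varphi_1(z,s_{-1}^*)\le v^N$.

Otherwise write $z=z_1^*w^{-m}$ with $w>1$, and put $\rho=s_{-1}^*/z_1^*$. By (7), $\sigma_f(z)/z\ge\rho w$. The derivative of $V(1/(1+r))$ in $r$ is $-(1+r)^{\alpha-2}$, so

$$W_f(z)-v^N\le z_1^*(1-w^{-m})-a_1\rho\int_1^w(1+\rho u)^{\alpha-2}\,du.$$

Since $z_1^*>\epsilon_1$, the planner's marginal payoff at the NE is nonnegative. This reads $a_1\rho(1+\rho)^{\alpha-2}\ge z_1^*$. Therefore

$$\frac{W_f(z)-v^N}{z_1^*}\le1-w^{-m}-\int_1^w\Big(\frac{1+\rho u}{1+\rho}\Big)^{\alpha-2}du\le G_\alpha(w)\le\kappa(\alpha).$$

The middle inequality uses $1\le\frac{1+\rho u}{1+\rho}\le u$, by which the integrand is at least $u^{\alpha-2}$ if $\alpha\le2$, and at least $1$ if $\alpha\ge2$.

**Sharpness.** Let $w=m^{1/(\alpha+1)}$ and $\rho>0$. Take $n=2$, $\delta=0$, and

$$a_1=\frac{(1+\rho)^{2-\alpha}}\rho,\qquad a_2=\rho^\alpha(1+\rho)^{2-\alpha},\qquad\mathcal R_1=[w^{-m},1],\qquad\mathcal R_2=[\rho w^{-m},\rho].$$

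By (1), the NE is $(1,\rho)$. Let the planner constantly bid

$$z_\rho=w^{-\alpha}\Big(\frac{1+\rho w}{1+\rho}\Big)^{\alpha-2}\in[w^{-m},w^{-1}].$$

By (1) again, the follower replies with $\rho wz_\rho\in\mathcal R_2$. Hence

$$v-v^N\ge W(z_\rho)-v^N=1-z_\rho-\int_1^w\Big(\frac{1+\rho u}{1+\rho}\Big)^{\alpha-2}du.$$

The right side tends to $G_\alpha(w)=\kappa(\alpha)$ as $\rho\to\infty$ if $\alpha\le2$, and as $\rho\to0$ if $\alpha\ge2$.

For $n>2$, add $n-2$ agents with arbitrarily small $\epsilon_j=c_j$. They act as a small reservation, and $W(z_\rho)$, $v^N$ and $z_1^*$ are continuous in the reservation. ∎

### 6.5 Proof of Theorem 3

Now let $0\le\alpha<1$. Equation (1), or the explicit formula when $\alpha=0$, gives

$$\sqrt{a_js}-s\le\widetilde{\mathrm{BR}}_j(s)\le\sqrt{a_js}.\tag{8}$$

Call $a_1V(1)-\varphi_1(z(t),s(t))$ the *loss* in round $t$. It is nonnegative. The constants below do not depend on $\eta$.

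**Upper bound on the loss.** For small $\eta$, Algorithm 1 is feasible and $K=\log_3\log(1/\eta)+O(1)$. We claim that when the planner bids $\omega_k$, every follower faces at most $n\omega_k$.

Consider $k=0$. If $n=2$, the follower faces $\delta+\eta\le2\eta$. If $n>2$, then $\alpha=0$, and step 3 has sent every follower to her minimum bid. Each therefore faces at most $n\eta$.

Suppose the claim holds for $k-1$. By (8), when the planner bids $\omega_k$ she faces

$$s\le n\eta+\sum_j\sqrt{na_j\omega_{k-1}}\le M\sqrt{\omega_{k-1}}=M\omega_k^{3/2}\le\omega_k.$$

Every follower then faces at most $2\omega_k$, which proves the claim.

The same display shows that the planner's share is at least $1-M\sqrt{\omega_k}$ for $k\ge1$. Since $V(x)\ge xV(1)$, her loss in that round is at most $a_1V(1)M\sqrt{\omega_k}+\omega_k$. These losses have a bounded sum, because $\omega_{K-i}\le4^{-3^i}$. The remaining one or two rounds of each repetition also have bounded loss. The average loss is thus $O(1/K)$.

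**Lower bound on the loss.** Put $\beta=\sqrt{a_2}/2$ and $\xi=\min\{\beta^2/2,\ c_2^2/\beta^2\}$. Call a round *cheap* if the planner bids at most $\xi$ and receives a share of at least $1/2$. Any other round has loss at least

$$\mu=\min\big\{\xi,\ a_1(V(1)-V(1/2))\big\}>0.$$

In a cheap round, $z(t)\le s_{-2}(t)\le2z(t)\le a_2/4$. By (8) and the choice of $\xi$, we get $z_2(t+1)\ge\beta\sqrt{z(t)}$. If round $t+1$ is also cheap, then $z(t+1)\ge z_2(t+1)$, and so

$$\log\frac{\beta^2}{z(t+1)}\le\frac12\log\frac{\beta^2}{z(t)}.\tag{9}$$

In cheap rounds this logarithm lies between $\log2$ and $\log(\beta^2/\eta)$. A run of consecutive cheap rounds therefore has length $O(\log\log(1/\eta))$. Hence every plan has long-run average loss $\Omega(1/\log\log(1/\eta))$.

By (9), the rounds of a constant trajectory cannot be cheap. Thus $v^S\le a_1V(1)-\mu$.

**Unbounded gain.** Take $n=2$, $a_2=c_1=c_2=1$, $a_1=a\le1/8$, and $\delta=\epsilon_1=\epsilon_2=\eta\le a$. Let $x^*$ be the planner's share at the NE. Her first-order condition gives

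$$z_1^*\le\max\{\eta,\ a(x^*)^{1-\alpha}\}\le a.$$

The follower then faces an aggregate in $[z_1^*,1/4]$. By (8), $z_2^*\ge\frac12\sqrt{z_1^*}$, so $x^*\le2\sqrt a$ and $v^N\le aV(1)(2\sqrt a)^{1-\alpha}$. Since $v\to aV(1)$ as $\eta\to0$,

$$\liminf_{\eta\to0}\frac{v-v^N}{z_1^*}\ge V(1)\big((2\sqrt a)^{\alpha-1}-1\big).$$

The right side tends to infinity as $a\to0$. For $n>2$, replace the reservation by $n-2$ agents with $\epsilon_j=c_j=\eta/(n-2)$. ∎
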